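# Confounder Leakage Bounds under Additive Measurement Error: An Elementary Proof by Shrinkage and Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables that are independent given a latent confounder can remain correlated after adjustment for a noisy measurement of it. Sajadi (2026) bounds this residual covariance by a signal-to-noise certificate for affine, Lipschitz, and Gaussian bounded-curvature regressions, and builds a conditional independence test on the bounds. We give a simpler proof of the full theorem. Comparing the best linear predictor of the confounder with a scalar multiple of its measurement yields one covariance inequality that serves all three classes. It requires no matrix inversion, whitening, or formula for the posterior covariance. In the Gaussian class, splitting a Gaussian vector into two independent halves replaces the Poincaré inequality. This argument also halves the curvature term, and the resulting constant is optimal.

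## 1 Introduction

Adjusting for a mismeasured confounder removes only part of its effect. Let $(X^*,Y^*,Z^*)\in\mathbb R\times\mathbb R\times\mathbb R^q$ be latent, and suppose that we record

$$X=X^*+\epsilon_X,\qquad Y=Y^*+\epsilon_Y,\qquad Z=Z^*+\epsilon_Z. \tag{1}$$

Even under the null hypothesis $H_0: X^*\perp\!\!\!\perp Y^*\mid Z^*$, the residuals of $X$ and $Y$ given $Z$ can have a nonzero covariance $C$. A valid test of $H_0$ has to allow for this *leakage*.

The main theorem of Sajadi [1, Theorem 3.7] says how large the allowance must be when the signal-to-noise ratio (SNR) of $Z$ is at least $s$ in every direction. The conditional test and the structure-learning algorithm of that paper both rest on it. Its proof [1, Appendix A.2], the only one we know, uses explicit errors-in-variables matrix identities, symmetrization, and the Gaussian Poincaré inequality.

This note makes three contributions. First, it reduces the role of the SNR certificate to a single observation: the best linear predictor of a centered $Z^*$ does at least as well as $\frac{s}{1+s}Z$. Second, it obtains the Gaussian estimate from the law of total variance, through an inequality of the form $K\le K/2+c$ for the best constant $K$. Third, it lowers the coefficient of the curvature term from $1$ to the optimal $\frac12$. We prove the more detailed version of the theorem stated in the appendix of [1], including singular covariances and affine-projection residuals.

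Section 2 discusses earlier work and compares the two proofs. Section 3 gives the model and the statements, and Section 4 describes their scope. Appendix A contains all proofs.

## 2 Related Work and Methodological Positioning

**Residual Covariance and Sensitivity Bounds.** The quantity $C$ is the target of the generalised covariance measure of Shah and Peters [2]. Writing a confounding bias as an inner product of two approximation errors, and then applying Cauchy–Schwarz, is the approach of Chernozhukov et al. [3]. Klepper and Leamer [4] used prior bounds on measurement error to restrict linear regression coefficients. Dalal et al. [5] recently studied the bias left by a noisy proxy for a confounder.

**Regression Calibration.** Decomposing a latent covariate into its best linear predictor and an uncorrelated remainder is standard in measurement error theory [6, 7]. Our shrinkage factor $s/(1+s)$ is the classical reliability ratio at SNR $s$.

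**Gaussian Variance Inequalities.** The Gaussian Poincaré inequality (see Chernoff [8]) has higher-order refinements due to Houdré and Kagan [9]. The inequality in Lemma 3.4 below is not new: it follows from the improved Poincaré inequality of Goldstein, Nourdin and Peccati [10, Theorem 6.2], which is proved by Hermite expansion. Applying the law of total variance to a sum of independent vectors is the usual route to subadditivity of Poincaré constants [11], and Johnson [12] and Courtade [13] iterate refinements of it along dyadic sums. We apply that decomposition to a constant of second order, for which the recursion closes in one step. None of these results is assumed in our proofs.

### 2.1 What Is and Is Not Simplified

| Branch | Proof in [1] | Proof here |
|---|---|---|
| Affine | Restrict to the range of the latent covariance, invert it, solve for the latent slope, compute the error matrix, and whiten | Evaluate Lemma 3.3 at the latent slope |
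| Lipschitz | Symmetrize with a conditionally independent copy, and cite Popoviciu's inequality | Try a plug-in predictor and a constant predictor |
| Gaussian, gradient term | Compute the posterior, invert its regression matrix, and identify the result with the affine error matrix | Evaluate Lemma 3.3 at the mean gradient |
| Gaussian, curvature term | Cite the Poincaré inequality, and symmetrize again | Split the Gaussian into halves (Lemma 3.4) |

The opening Cauchy–Schwarz step, the least-squares optimality of conditional expectation, and the differentiation of the Gaussian regression function are common to both proofs. A reader who grants the Poincaré inequality, as [1] does, can skip Appendix A.2 and still recover the original constants (Remark 3.6).

## 3 A Calibration Framework for Leakage Bounds

### 3.1 Data Model and SNR Certificate

**Assumption 3.1 (Measurement Error Model).** All variables in (1) are square integrable and the errors have mean zero. The four blocks $(X^*,Y^*,Z^*)$, $\epsilon_X$, $\epsilon_Y$, $\epsilon_Z$ are mutually independent.

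In [1] the coordinates of $\epsilon_Z$ are also independent of each other, which we do not need. Write $\Sigma_*=\operatorname{Var}(Z^*)$, $\Sigma_\epsilon=\operatorname{Var}(\epsilon_Z)$, and $\Sigma=\operatorname{Var}(Z)=\Sigma_*+\Sigma_\epsilon$. Any of these matrices may be singular.

**Assumption 3.2 (SNR Certificate).** A known $s\in[0,\infty]$ satisfies $s\Sigma_\epsilon\preceq\Sigma_*$ in the Loewner order. The value $s=\infty$ means $\Sigma_\epsilon=0$.

Let $\Pi$ be the orthogonal projection in $L_2$ onto the affine functions of $Z$, applied coordinatewise to vectors. Define

$$\mu=\Pi Z^*=\mu_0+AZ,\qquad \xi=Z^*-\mu,\qquad M=\operatorname{Var}(\mu)=A\Sigma A^\top,\qquad S=\operatorname{Var}(\xi).$$

If $A$ is not unique, any choice will do. The remainder $\xi$ is centered and uncorrelated with $Z$, so $\Sigma_*=M+S$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_S^2=v^\top Sv$.

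### 3.2 Two Elementary Inequalities

**Lemma 3.3 (Shrinkage).** *Under Assumptions 3.1 and 3.2 with $s<\infty$,*

$$sS\preceq M\qquad\text{and}\qquad S\preceq\frac{\Sigma}{1+s}.$$

*Proof.* See Appendix A.1.

**Lemma 3.4 (Halving).** *Let $\xi\sim\mathcal N(0,S)$ for any $S\succeq0$, and let $g:\mathbb R^q\to\mathbb R$ have an $H$-Lipschitz gradient. Then*

$$\operatorname{Var}g(\xi)\le|\mathbb E\nabla g(\xi)|_S^2+\tfrac12H^2\|S\|\operatorname{tr}S.$$

*Proof.* See Appendix A.2.

We record two facts about such functions $g$. Integrating the gradient along a segment gives

$$|g(x+v)-g(x)-\nabla g(x)^\top v|\le\tfrac12H|v|^2. \tag{2}$$

In particular, $g$ and $\nabla g$ have all Gaussian moments. If $\eta$ is Gaussian, replacing $x$ by $x+\eta$ in (2) and averaging shows that

$$\nabla_x\,\mathbb Eg(x+\eta)=\mathbb E\nabla g(x+\eta). \tag{3}$$

This gradient is again $H$-Lipschitz in $x$.

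### 3.3 Leakage Bounds and Residual-Covariance Testing

**Target.** For $j\in\{X,Y\}$, let $m_j^*(z)=\mathbb E[j^*\mid Z^*=z]$ and $m_j(z)=\mathbb E[j\mid Z=z]$. Set

$$R_j=j-m_j(Z),\qquad C=\mathbb E[R_XR_Y],\qquad V=\sqrt{\operatorname{Var}(X)\operatorname{Var}(Y)}.$$

The part of the latent regression that $Z$ fails to predict is $W_j=m_j^*(Z^*)-m_j(Z)$. Put $r_j=(\mathbb EW_j^2)^{1/2}$. Let $\gamma_j$ be a slope vector of $\Pi j$, so that $\gamma_j=\Sigma^{-1}\operatorname{Cov}(Z,j)$ when $\Sigma$ is invertible.

**Theorem 3.5 (Confounder Leakage Bounds).** *Under Assumptions 3.1 and 3.2 and the null $H_0$,*

$$C=\mathbb E[W_XW_Y],\qquad |C|\le\min(r_Xr_Y,\,V), \tag{4}$$

*and $C=0$ if $s=\infty$. For $s<\infty$ the following hold.*

*(i) **Affine Branch.** If $s>0$ and $m_j^*$ is affine, then*

$$r_j^2\le s^{-1}\gamma_j^\top\Sigma\gamma_j. \tag{5}$$

*(ii) **Lipschitz Branch.** If $m_j^*$ is $L_j$-Lipschitz on the support of $Z^*$, and that support has diameter $D\le\infty$, then*

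$$r_j^2\le L_j^2\min\Big\{\frac{\operatorname{tr}\Sigma}{1+s},\ \frac{D^2}4\Big\}. \tag{6}$$

*(iii) **Gaussian Bounded-Curvature Branch.** Suppose that $s>0$, that $Z^*$ and $\epsilon_Z$ are Gaussian, and that $m_j^*$ has an $H_j$-Lipschitz gradient on the support of $Z^*$. Then $S=\operatorname{Var}(Z^*\mid Z)$. With $G_j=\mathbb E[\nabla m_j(Z)^\top\Sigma\,\nabla m_j(Z)]$,*

$$r_j^2\le\frac{G_j}s+\frac{H_j^2}2\|S\|\operatorname{tr}S\le\frac{G_j}s+\frac{H_j^2}2\,\frac{\|\Sigma\|\operatorname{tr}\Sigma}{(1+s)^2}. \tag{7}$$

*Consequently, if a branch applies to both $X$ and $Y$, and $B_j$ is the square root of its rightmost bound, then*

$$|C|\le\Delta:=\min(B_XB_Y,\,V).$$

*The same holds for the minimum of these envelopes over all applicable branches. In branch (i), the envelope also bounds $|\mathbb E[(X-\Pi X)(Y-\Pi Y)]|$.*

In (iii) we have $\Sigma_*\preceq\Sigma\preceq(1+1/s)\Sigma_*$, so $Z$ and $Z^*$ are supported on the same affine subspace. Gradients are taken along that subspace, and $m_j$ denotes the continuous version of the regression.

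The theorem of [1] is this statement with $H_j^2$ in place of $H_j^2/2$. Its coarser spectral form of (5) follows from $\gamma_j^\top\Sigma\gamma_j\le\|\Sigma\|\,|\gamma_j|^2$.

*Proof.* See Appendix A.3.

**Remark 3.6.** The constants of [1] need only Lemma 3.4 without the factor $\frac12$. That weaker form takes one line if the Poincaré inequality $\operatorname{Var}g(\xi)\le\mathbb E|\nabla g(\xi)|_S^2$ is granted:

$$\mathbb E|\nabla g(\xi)|_S^2-|\mathbb E\nabla g(\xi)|_S^2\le\mathbb E|\nabla g(\xi)-\nabla g(0)|_S^2\le H^2\|S\|\operatorname{tr}S.$$

**Remark 3.7.** The factor $\frac12$ in (7) is optimal. Take $Z^*\sim\mathcal N(0,I_q)$, $\epsilon_Z\sim\mathcal N(0,I_q/s)$, and $X^*=Y^*=|Z^*|^2/2$. Then $H_0$ holds and $H_j=1$. With $\rho=s/(1+s)$ we have $S=(1-\rho)I_q$ and $m_j(Z)=\frac12|\rho Z|^2+\frac12q(1-\rho)$. Hence

$$r_j^2=\tfrac12q(1-\rho^2),\qquad G_j/s=q\rho(1-\rho),\qquad \tfrac12\|S\|\operatorname{tr}S=\tfrac12q(1-\rho)^2.$$

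The first inequality of (7) is therefore an equality for every $q$ and $s$. The ratio of the two curvature terms in (7) is $\rho^2$, which tends to $1$ as $s\to\infty$.

For completeness we also derive the test of [1, Theorem 3.11]. Split $n$ i.i.d. observations into a fixed number of folds, at least two, with sizes proportional to $n$. Compute each residual $\hat R_j$ from a regression fitted on the other folds. Let $\bar C$ and $\hat\sigma^2$ be the sample mean and variance of the products $\hat R_X\hat R_Y$.

**Corollary 3.8 (Conditional Test).** *Assume $0<\operatorname{Var}(R_XR_Y)<\infty$ and one of the following.*

*(a) The residuals are redefined as $R_j=j-\Pi j$, with $C=\mathbb E[R_XR_Y]$. The observed variables have finite fourth moments and $\Sigma\succ0$. The fits minimize average squared error with a free intercept and a ridge penalty $\lambda_n=o(n^{-1/2})$.*

*(b) The residuals are $R_j=j-m_j(Z)$, and $\mathbb E[R_j^2\mid Z]$ is bounded. In every fold, the $L_2(P_Z)$ errors $\delta_X,\delta_Y$ of the fits satisfy $\delta_X+\delta_Y+\sqrt n\,\delta_X\delta_Y=o_P(1)$.*

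*Let $\alpha_1,\alpha_2>0$ with $\alpha=\alpha_1+\alpha_2<1$. Suppose that $U_n\to\Delta$ in probability, $\limsup\mathbb P(U_n<\Delta)\le\alpha_2$, and $0\le a_n=o_P(1)$. With $z=\Phi^{-1}(1-\alpha_1/2)$, reject when*

$$|\bar C|-z\hat\sigma/\sqrt n>U_n+a_n. \tag{8}$$

*The rejection probability tends to $0$ if $|C|<\Delta$, has upper limit at most $\alpha$ if $|C|=\Delta$, and tends to $1$ if $|C|>\Delta$. In particular, the test has pointwise asymptotic level $\alpha$ under $H_0$ whenever Theorem 3.5 supplies $\Delta$ for the residuals in use.*

*Proof.* See Appendix A.4.

## 4 Conclusion, Scope, and Limitations

The certificate says that $Z$ linearly explains at least a fraction $s/(1+s)$ of the variance of $Z^*$ in every direction. This is Lemma 3.3, and it accounts for all dependence on $s$ in the three envelopes. The only further estimate is the Gaussian bound of Lemma 3.4.

**External Inputs.** As in [1], the constants $s$, $L_j$, and $H_j$ concern latent quantities and must be supplied by the user. Branch (iii) needs Gaussianity both to make $\xi$ independent of $Z$ and to apply Lemma 3.4.

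**Results Not Revisited.** The passage from the bounds to Corollary 3.8 is the standard argument of [1, 2, 14], and we claim no novelty for it. We do not treat the marginal, kernel, or graph-search results of [1].

## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 3.3

We may center $Z^*$. The linear predictor $\frac s{1+s}Z$ has error $(Z^*-s\epsilon_Z)/(1+s)$. Since $v^\top\mu$ is the best affine predictor of $v^\top Z^*$ for every $v$,

$$S\preceq\frac{\Sigma_*+s^2\Sigma_\epsilon}{(1+s)^2}\preceq\frac{\Sigma_*}{1+s}.$$

Both claims follow from $M+S=\Sigma_*\preceq\Sigma$. ∎

### A.2 Proof of Lemma 3.4

For $H=0$ the claim is an equality, so we may divide by $H$ and assume $H=1$. Write $b=\mathbb E\nabla g(\xi)$. Let $K$ be the supremum of $\operatorname{Var}g(\xi)-|b|_S^2$ over all $g$ with a $1$-Lipschitz gradient.

*The constant $K$ is finite.* Write $\xi$ as a linear image of a standard normal vector and integrate by parts in each coordinate. This gives Stein's identity $\mathbb E[g(\xi)\xi]=Sb$ [15]. Thus $g(\xi)-b^\top\xi$ is uncorrelated with $\xi$, and $\operatorname{Var}g(\xi)-|b|_S^2$ is the least mean squared error of an affine approximation to $g(\xi)$. Using the tangent approximation at $0$ in (2) gives $K\le\frac14\mathbb E|\xi|^4<\infty$.

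*The constant $K$ bounds itself.* Realize $\xi$ as $\eta+\eta'$, where $\eta,\eta'$ are independent copies of $\xi/\sqrt2$. If $h$ has a $1$-Lipschitz gradient, so does $x\mapsto2h(x/\sqrt2)$. Applying the definition of $K$ to this function gives

$$\operatorname{Var}h(\eta)\le\tfrac12|\mathbb E\nabla h(\eta)|_S^2+\tfrac14K. \tag{9}$$

Put $\bar g(x)=\mathbb Eg(x+\eta')$. By (3), $\nabla\bar g(x)=\mathbb E\nabla g(x+\eta')$ is $1$-Lipschitz and $\mathbb E\nabla\bar g(\eta)=b$. Use the law of total variance, and apply (9) to $\bar g$ and to the translates of $g$:

$$\operatorname{Var}g(\xi)=\operatorname{Var}\bar g(\eta)+\mathbb E\operatorname{Var}\big(g(\eta+\eta')\mid\eta\big)\le\tfrac12|b|_S^2+\tfrac12\mathbb E|\nabla\bar g(\eta)|_S^2+\tfrac12K.$$

Because the mean is the best constant predictor,

$$\mathbb E|\nabla\bar g(\eta)|_S^2-|b|_S^2\le\mathbb E|\nabla\bar g(\eta)-\nabla\bar g(0)|_S^2\le\|S\|\,\mathbb E|\eta|^2=\tfrac12\|S\|\operatorname{tr}S.$$

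Combine the last two displays and take the supremum over $g$:

$$K\le\tfrac12K+\tfrac14\|S\|\operatorname{tr}S.$$

As $K$ is finite, $K\le\frac12\|S\|\operatorname{tr}S$. ∎

### A.3 Proof of Theorem 3.5

Let $\mathcal F=\sigma(Z^*,\epsilon_Z)$. Assumption 3.1 and $H_0$ give

$$\mathbb E[j\mid\mathcal F]=m_j^*(Z^*),\qquad \mathbb E[XY\mid\mathcal F]=\mathbb E[X^*Y^*\mid Z^*]=m_X^*(Z^*)\,m_Y^*(Z^*).$$

Since $Z$ is $\mathcal F$-measurable, any square-integrable functions $h_X,h_Y$ of $Z$ satisfy

$$\mathbb E[(X-h_X)(Y-h_Y)]=\mathbb E\big[(m_X^*(Z^*)-h_X)(m_Y^*(Z^*)-h_Y)\big]. \tag{10}$$

Taking $h_j=m_j(Z)$ and applying Cauchy–Schwarz to each side proves (4). If $s=\infty$, then $Z=Z^*$ almost surely, so $W_j=0$ and $C=0$.

Now fix $j$ and write $f=m_j^*$. By the tower property, $j$ and $f(Z^*)$ have the same conditional mean given $Z$ and the same projection under $\Pi$. In particular, for every square-integrable function $h$ of $Z$,

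$$r_j^2=\mathbb E\operatorname{Var}\big(f(Z^*)\mid Z\big)\le\mathbb E\big(f(Z^*)-h\big)^2. \tag{11}$$

**Part (i).** Let $\beta$ be the slope of $f$. Then $\Pi j=f(\mu)$, so (11) and Lemma 3.3 give

$$r_j^2\le\mathbb E\big(f(Z^*)-\Pi j\big)^2=\beta^\top S\beta\le\frac{\beta^\top M\beta}s=\frac{\operatorname{Var}(\Pi j)}s=\frac{\gamma_j^\top\Sigma\gamma_j}s.$$

For the affine-projection residuals, take $h_j=\Pi j$ in (10) and apply Cauchy–Schwarz to each side, using the same display.

**Part (ii).** Extend $f$ to an $L_j$-Lipschitz function on $\mathbb R^q$ by McShane's formula $x\mapsto\inf_z\{f(z)+L_j|x-z|\}$, where $z$ ranges over the support [16]. With $h=f(\mu)$, (11) and Lemma 3.3 give

$$r_j^2\le L_j^2\,\mathbb E|\xi|^2=L_j^2\operatorname{tr}S\le L_j^2\,\frac{\operatorname{tr}\Sigma}{1+s}.$$

If $D<\infty$, then $f(Z^*)$ lies in an interval of length $L_jD$. Taking $h$ to be its midpoint gives $r_j^2\le L_j^2D^2/4$.

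**Part (iii).** Extend $f$ to $\mathbb R^q$ by composing it with the orthogonal projection onto the support, which preserves $H_j$. The vectors $\xi$ and $Z$ are jointly Gaussian and uncorrelated, hence independent. Therefore $S=\operatorname{Var}(Z^*\mid Z)$ and $m_j(z)=\mathbb Ef(\mu_0+Az+\xi)$.

Put $b=\mathbb E[\nabla f(\mu+\xi)\mid Z]$. By (3), $\nabla m_j(Z)=A^\top b$, and so $G_j=\mathbb E[b^\top Mb]$. The extension does not affect $G_j$, because $\Sigma$ annihilates directions orthogonal to the support. Conditionally on $Z$, apply Lemma 3.4 to $f(\mu+\cdot)$ and then Lemma 3.3:

$$\operatorname{Var}\big(f(Z^*)\mid Z\big)\le b^\top Sb+\tfrac12H_j^2\|S\|\operatorname{tr}S\le\frac{b^\top Mb}s+\tfrac12H_j^2\|S\|\operatorname{tr}S.$$

Taking expectations gives the first inequality of (7). The second follows from $S\preceq\Sigma/(1+s)$.

Substituting (5), (6), or (7) into (4) gives each envelope, and hence their minimum. ∎

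### A.4 Proof of Corollary 3.8

For a held-out observation, put $d_j=R_j-\hat R_j$. Then

$$\hat R_X\hat R_Y-R_XR_Y=T+Q,\qquad T=-d_XR_Y-d_YR_X,\qquad Q=d_Xd_Y.$$

Let $\mathbb E'$ denote expectation given the training folds. In both cases,

$$\mathbb E'T=0,\qquad \mathbb E'T^2=o_P(1),\qquad \sqrt n\,\mathbb E'|Q|=o_P(1).$$

In case (b), these follow in turn from $\mathbb E[R_j\mid Z]=0$, the bound on $\mathbb E[R_j^2\mid Z]$, and Cauchy–Schwarz. In case (a), the fitted coefficients are smooth functions of $\lambda_n$ and the first two sample moments near their limits. Thus $d_j$ is affine in $Z$ with coefficients $O_P(n^{-1/2})$, and the three claims follow from $\Pi R_j=0$ and the finite fourth moments.

Apply the conditional Chebyshev and Markov inequalities in each fold. Summing over observations, $n^{-1/2}\sum T$, $n^{-1}\sum T^2$, and $n^{-1/2}\sum|Q|$ are all $o_P(1)$. So is $n^{-1}\sum Q^2\le(n^{-1/2}\sum|Q|)^2$. The law of large numbers and the central limit theorem for $R_XR_Y$ now give

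$$\hat\sigma^2\xrightarrow{P}\operatorname{Var}(R_XR_Y),\qquad \sqrt n(\bar C-C)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

The left side of (8) minus its right side converges in probability to $|C|-\Delta$, which settles both cases with $|C|\ne\Delta$. If $|C|=\Delta$, rejection requires either $U_n<\Delta$ or $\sqrt n|\bar C-C|>z\hat\sigma$. The upper limits of the probabilities of these two events sum to at most $\alpha_2+\alpha_1=\alpha$. ∎
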